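# Near-Optimal Population Risk for Differentially Private Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) bilevel stochastic optimization with a convex hyperobjective. Lowy and Liu gave an excess population risk bound with statistical term $n^{-1/4}$, and conjectured that $n^{-1/2}$ is attainable. We attain this rate and determine its dependence on the lower-level condition number $\kappa$. Under pure DP, our bound is $\tilde O(\sqrt{\kappa/n}+d/(\varepsilon n))$, where $d$ is the upper-level dimension, and the upper-level loss may be nonsmooth. Under approximate DP and standard second-order smoothness, it is $\tilde O(\sqrt{\kappa/n}+\kappa\sqrt d/(\varepsilon n))$. Both algorithms run in polynomial time, and neither bound involves the lower-level dimension. For $\kappa\le\sqrt d$ and large enough $n$, we prove lower bounds that match up to logarithms. They also show that the $\kappa$-free approximate-DP bound stated by Lowy and Liu needs correction. Our main tool is a dimension-free Jensen inequality that holds for every data-dependent point.

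## 1 Introduction

In hyperparameter tuning and meta-learning, a decision $x$ is evaluated through a model $y$ trained for that decision. When both training and evaluation depend on a distribution $P$, this gives the *bilevel stochastic optimization* (SO) problem

$$
\min_{x\in\mathcal X}\Big\{\Phi(x):=\mathbb E_{z\sim P}f(x,y_P(x),z)\Big\}
\quad\text{s.t.}\quad
y_P(x)=\arg\min_{y\in\mathbb R^{d_y}}\mathbb E_{z\sim P}\,g(x,y,z).
$$

Here $\mathcal X\subset\mathbb R^d$, and $g$ is strongly convex in $y$ with condition number $\kappa$. The learner receives $Z\sim P^n$, and its output must be differentially private [DMNS06]. Replacing $P$ by the empirical distribution gives *bilevel empirical risk minimization* (ERM), with objective $\Phi_Z$.

For single-level convex losses, the optimal $(\varepsilon,\delta)$-DP excess risk is of order $1/\sqrt n+\sqrt{d\log(1/\delta)}/(\varepsilon n)$ [BFTT19]. Kornowski [K26] initiated bilevel optimization under central DP, with guarantees for stationarity. Lowy and Liu [LL25] treated the convex case. They obtained excess *empirical* risk $O(d/(\varepsilon n))$ under pure DP. For approximate DP they stated, with problem parameters suppressed,

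$$
\mathbb E\Phi(\hat x)-\Phi^*=O\Big(\frac1{n^{1/4}}+\frac{\sqrt{d\log(1/\delta)}}{\varepsilon n}\Big).\tag{1}
$$

Their first term carries a factor $\sqrt\kappa$, and they note that uniform convergence can replace it by $\sqrt{d/n}$. We know of no later improvement. A $1/\sqrt n$ term appears without proof in one statement of their appendix, but their Remark 3.5 and conclusion pose it as an open problem.

> **Question 1.** Can private convex bilevel SO be solved at the single-level rates?

**Contribution 1.** Yes (Section 3.1). We reduce bilevel SO to regularized bilevel ERM at an additive cost of $\tilde O(\sqrt{\kappa/n})$, using any ERM solver. This gives a near-optimal pure-DP bound without smoothness of $f$. Under second-order smoothness and constant problem parameters, we obtain

$$
O\Big(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{\varepsilon n}\Big),
$$

with no additional logarithms.

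Lower-level problems are often ill-conditioned. The effect of $\kappa$ on oracle complexity has been studied [CJZ25], but oracle bounds do not determine how many samples an unrestricted learner needs.

> **Question 2.** How does the minimax risk depend on $\kappa$?

**Contribution 2.** The statistical error scales as $\sqrt\kappa$, and the cost of approximate DP scales as $\kappa$ (Section 3.3). The lower bounds hold for linear $f$ and quadratic $g$. The privacy lower bound also holds for ERM, where it contradicts the $\kappa$-free bound of [LL25, Theorem 3.3]. Remark 3.8 locates the error and explains the repair.

### 1.1 Technical overview

**Techniques for the upper bounds.** Empirical minimizers can overfit even in single-level convex problems [SSSS09]. Stability analyses, such as [BWLZZ21] for bilevel problems, avoid this by studying particular algorithms. The usual argument for regularized ERM needs $\Phi_Z-\Phi_{Z'}$ to be $O(1/n)$-Lipschitz for adjacent data sets. This fails for nonsmooth $f$, as the bilevel objective $\Phi_Z(x)=|x-\bar z|$ shows.

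We prove instead that the *mean* of any estimator generalizes. To connect an estimator to its mean, we average it over data sets in which a fraction $t$ of the points is resampled. Such averaging creates stability, as Soloff, Barber and Willett [SBW24] showed for bagging. Our new step uses the stability gained at level $t$ to pay for moving to level $2t$. The costs sum to $\tilde O(\sqrt{\kappa/n})$.

At each level we adapt the second-moment argument of Feldman and Vondrák [FV18], using on-average stability and self-bounding as in [LY20]. Co-coercivity of the lower-level gradient gives $\sqrt\kappa$ in place of $\kappa$. It follows that every approximate regularized empirical minimizer is close to the regularized population minimizer. The localization method of [FKT20, ALT24] then finishes the proof.

**Techniques for the lower bounds.** We use data points that occur with probability about $1/\kappa$ and have curvature about $\kappa$. They barely change the average Hessian, yet each one moves the hypergradient by about $\kappa/n$. A fingerprinting argument with a Beta prior, following [DSSUV15, SU17], turns this into a risk bound.

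## 2 Preliminaries

**Notation and assumptions.** Norms are Euclidean or operator norms. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms. We take $n\ge2$ and $0<\varepsilon\le1$, and assume the losses are measurable and integrable.

For a distribution $Q$ on $\mathcal Z$, write

$$
F_Q=\mathbb E_Qf,\quad G_Q=\mathbb E_Qg,\quad y_Q(x)=\arg\min_yG_Q(x,y),\quad\Phi_Q(x)=F_Q(x,y_Q(x)).
$$

A data set is identified with its empirical distribution. We put $\Phi=\Phi_P$ and $\Phi^*=\min_{\mathcal X}\Phi$. The set $\mathcal X$ is a convex body of diameter $D$.

**Assumption 2.1.**

1. $f$ is $L_{f,x}$-Lipschitz in $x$ and $L_{f,y}$-Lipschitz in $y$.
2. $g(x,\cdot,z)$ is differentiable and $\mu$-strongly convex. The gradient $\nabla_yg$ is $\beta_{g,xy}$-Lipschitz in $x$ and $\beta_{g,yy}$-Lipschitz in $y$.
3. A set $\mathcal Y$ contains every $y_P(x)$ and $y_Z(x)$, and $\|\nabla_yg\|\le L_{g,y}$ on $\mathcal X\times\mathcal Y\times\mathcal Z$.
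4. $\Phi_Z$ is convex for every finite data set $Z$.

All these parameters occur in the population bound of [LL25]. We drop their cross-smoothness condition on $f$, and we use their convexity condition for batches as well as for the full sample. Set

$$
\kappa=\frac{\beta_{g,yy}}\mu,\qquad \ell=\frac{\beta_{g,xy}}\mu,\qquad r=\frac{L_{g,y}}\mu,\qquad \bar L=L_{f,x}+L_{f,y}\ell,
$$

$$
A=5\bar L+8(5+\log_2\kappa)\sqrt\kappa\,L_{f,y}\ell,\qquad B=L_{f,y}r.
$$

Theorem 3.5 also uses the following part of [LL25, Assumption 2.2].

**Assumption 2.2.** In $(x,y)$, the loss $f$ is $C^1$ and $g$ is $C^2$. The maps $\nabla_xf$, $\nabla_yf$, $\nabla^2_{xy}g$, $\nabla^2_{yy}g$ are Lipschitz in $y$, with respective constants $\beta_{f,xy}$, $\beta_{f,yy}$, $C_{g,xy}$, $C_{g,yy}$.

Under this assumption, put

$$
C=\beta_{f,xy}+\beta_{f,yy}\ell+\frac{L_{f,y}}\mu(C_{g,xy}+C_{g,yy}\ell),\qquad K=\bar L+(1+\kappa)L_{f,y}\ell+Cr.
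$$

**Differential privacy.** Data sets of equal size are *adjacent* if they differ in one entry. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(Z)\in S]\le e^\varepsilon\Pr[\mathcal A(Z')\in S]+\delta$ for all adjacent $Z,Z'$ and all events $S$. The case $\delta=0$ is called $\varepsilon$-DP.

## 3 Private convex bilevel stochastic optimization

**Theorem 3.1 (Informal).** *Grant Assumption 2.1, and treat all problem parameters other than $\beta_{g,yy}=\kappa\mu$ as constants. A polynomial-time $\varepsilon$-DP algorithm achieves*

$$
\mathbb E\Phi(\hat x)-\Phi^*=\tilde O\Big(\sqrt{\frac\kappa n}+\frac d{\varepsilon n}\Big).
$$

*If Assumption 2.2 also holds, a polynomial-time $(\varepsilon,\delta)$-DP algorithm achieves*

$$
\mathbb E\Phi(\hat x)-\Phi^*=\tilde O\Big(\sqrt{\frac\kappa n}\Big)+O\Big(\frac{\kappa\sqrt{d\log(2/\delta)}}{\varepsilon n}\Big).
$$

*Both rates are minimax optimal up to logarithms in the ranges of Remark 3.7.*

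### 3.1 Conceptual algorithms and excess risk upper bounds

The proofs for this subsection are in Appendix B. Our main tool requires neither stability nor privacy of the estimator.

**Theorem 3.2 (Jensen inequality for data-dependent points).** *Grant Assumption 2.1. Let $Z\sim P^m$, and let $X\in\mathcal X$ be any possibly randomized function of $Z$. With $\sigma^2=\mathbb E\|X-\mathbb EX\|^2$,*

$$
\Phi(\mathbb EX)\le\mathbb E\Phi_Z(X)+\frac{A\sigma+25B}{\sqrt m}.
$$

We apply it to each phase of the following scheme.

> **Algorithm 1 (Localized bilevel ERM).** Input: $Z\in\mathcal Z^n$, $x_0\in\mathcal X$, $\lambda>0$, and a solver.
>
> 1. Set $J=\lceil\log_8n\rceil$, $\lambda_j=8^j\lambda$, and $m_j=\lfloor\frac n2(2^{-j}+1/J)\rfloor$.
> 2. Take disjoint batches $Z_1,\dots,Z_J$ of sizes $m_1,\dots,m_J$.
> 3. For $j=1,\dots,J$, obtain $x_j\in\mathcal X$ by running the solver on
> $$\Psi_j(x)=\Phi_{Z_j}(x)+\tfrac{\lambda_j}2\|x-x_{j-1}\|^2.$$
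> 4. Return $x_J$.

Since the batches are disjoint, Algorithm 1 inherits the privacy guarantee of the solver.

**Theorem 3.3 (Reduction from SO to ERM).** *Grant Assumption 2.1. If $\mathbb E[\Psi_j(x_j)-\min_{\mathcal X}\Psi_j]\le\eta_j$ for every $j$, then*

$$
\mathbb E\Phi(x_J)-\Phi^*\lesssim\lambda D^2+\frac{A^2}{\lambda n}+\frac{B\log^{3/2}n}{\sqrt n}+\sum_{j=1}^J\eta_j.
$$

**Pure $\varepsilon$-DP.** As in [LL25], we solve the empirical problem with the exponential mechanism. Draw $x_j\in\mathcal X$ with density

$$
\propto\exp\Big(-\frac{\varepsilon\Psi_j(x)}{2\Delta_j}\Big),\qquad\Delta_j=\frac{2L_{f,x}D+8B}{m_j}.\tag{2}
$$

**Theorem 3.4.** *Grant Assumption 2.1. With solver (2) and $\lambda=A/(D\sqrt n)$, Algorithm 1 is $\varepsilon$-DP and*

$$
\mathbb E\Phi(x_J)-\Phi^*\lesssim\frac{AD+B\log^{3/2}n}{\sqrt n}+(L_{f,x}D+B)\frac{d\log^2n}{\varepsilon n}.
$$

**Approximate $(\varepsilon,\delta)$-DP.** Here the solver is output perturbation. Deterministically compute a point within distance $K/(\lambda_jm_j)$ of $\arg\min_{\mathcal X}\Psi_j$. Add the noise of Fact 2 in Appendix A, calibrated to sensitivity $4K/(\lambda_jm_j)$, and project onto $\mathcal X$. This solver also has a pure-DP version, so we put

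$$
\tau=\sqrt{d\log(2/\delta)}/\varepsilon\quad\text{if }0<\delta<1,\qquad\tau=d/\varepsilon\quad\text{if }\delta=0.
$$

**Theorem 3.5.** *Grant Assumptions 2.1 and 2.2. With output perturbation and a suitable $\lambda$, Algorithm 1 is $(\varepsilon,\delta)$-DP and*

$$
\mathbb E\Phi(x_J)-\Phi^*\lesssim\frac{\min\{KD,\ AD+B\log^{3/2}n\}}{\sqrt n}+\frac{KD\tau}n.
$$

The first entry of the minimum gives the single-level rates without extra logarithms when the parameters are constant. The second gives the $\sqrt\kappa$ dependence.

### 3.2 Efficient implementation

We work in the oracle model of [LL25]. Gradient descent on $G_Z(x,\cdot)$ computes $y_Z(x)$, and hence $\Phi_Z(x)$, to any prescribed accuracy in polynomial time.

For (2) we use [LL25, Theorem 3.9]. Given a convex $L$-Lipschitz potential $U$ evaluated to additive error $\zeta=O(1)$, it samples from a density whose log-ratio to the normalized $e^{-U}$ is at most $2\zeta+\xi$ in absolute value. Its cost is polynomial in $d,L,D,1/\xi$. Apply it to (2) with $\varepsilon/2$ in place of $\varepsilon$, and with $\zeta=\xi=\varepsilon/12$. The privacy loss is at most $\varepsilon/2+2(\varepsilon/4)=\varepsilon$. The bound on expected suboptimality grows by a factor of at most $2e^{1/4}$. Since $\lambda_J\le8n\lambda$, all Lipschitz constants are polynomially bounded.

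For output perturbation, inequality (10) below converts an accurate $y_Z(x)$ into an accurate hypergradient. Projected subgradient descent therefore reaches suboptimality $K^2/(2\lambda_jm_j^2)$ deterministically in polynomial time. Strong convexity gives the required distance.

### 3.3 Excess risk lower bounds

**Theorem 3.6.** *For every integer $1\le k\le\sqrt d$, there are a linear $f$ and a quadratic $g$ satisfying Assumptions 2.1 and 2.2 for all $P$, with*

$$
L_{f,x}=C=0,\quad L_{f,y}=\mu=\beta_{g,xy}=1,\quad L_{g,y}=6,\quad D\le3,\quad\kappa=2k+1,
$$

*for which the following holds. Let $\mathcal A$ be $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/\sqrt d$.*

1. *For some $P$,*
$$\mathbb E\Phi(\mathcal A(Z))-\Phi^*\gtrsim\min\Big\{\frac1k,\ \sqrt{\frac kn}+\frac{k\sqrt d}{\varepsilon n}\Big\}.$$
2. *If $\varepsilon\le1/24$ and $n\ge k^2\sqrt d/\varepsilon$, then for some $Z\in\mathcal Z^n$,*
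$$\mathbb E\Phi_Z(\mathcal A(Z))-\min\Phi_Z\gtrsim\frac{k\sqrt d}{\varepsilon n}.$$
3. *If $\delta=0$ and $k=1$, then for some $P$ the excess population risk is $\gtrsim\min\{1,d/(\varepsilon n)\}$.*

The proof is in Appendix C.

**Remark 3.7 (Near-optimality).** Suppose $3\le\kappa\le\sqrt d$, and take $k=\lfloor(\kappa-1)/2\rfloor$ in part 1. Together with part 3, this matches the pure-DP rate of Theorem 3.1 when $n\ge\max\{\kappa^3,d/\varepsilon\}$. Part 1 matches the approximate-DP rate when $n\ge\kappa^2\sqrt d/\varepsilon$ and $\delta\le\varepsilon/\sqrt d$. The remaining gaps are polylogarithmic in $n$, $\kappa$ and $1/\delta$.

**Remark 3.8 (Correction to the earlier ERM bound).** On our instances, [LL25, Theorem 3.3] asserts excess empirical risk $O(\sqrt{d\log(1/\delta)}/(\varepsilon n))$ with an absolute constant. Take $d=k^2$, $\varepsilon=1/24$, $n=24k^3$ and $\delta=n^{-2}$. Part 2 gives $\Omega(d/(\varepsilon n))$, which is larger by a factor of order $\sqrt{d/\log d}$.

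The error is in their Lemma B.6, which differentiates $f(x,y_Z(x),z)$ without the term involving the Jacobian of $y_Z$. Under Assumption 2.2, Lemma B.4 below can replace it, and their ERM bound then holds with $K$ in place of their constant $G$. Their pure-DP ERM theorem is unaffected.

## 4 Conclusion and discussion

Private convex bilevel SO admits the single-level rates in $n$, $d$ and $\varepsilon$. Ill-conditioning costs $\sqrt\kappa$ statistically and $\kappa$ in the approximate-DP term. We leave three questions open.

1. Does the approximate-DP rate hold without Assumption 2.2? Theorem 3.3 reduces this to regularized ERM.
2. What are the rates outside the ranges of Remark 3.7, in particular for $\kappa>\sqrt d$?
3. Can the logarithms in Theorem 3.4 be removed?

## Appendix A. More preliminaries

**Fact 1** ([MT07]; [DKL18, Corollary 1]). Let each $\Psi_Z$ be convex on $\mathcal X$, and fix $c\in\mathcal X$. Suppose $\Psi_Z(x)-\Psi_Z(c)$ changes by at most $\Delta$ between adjacent data sets, for every $x$. Then sampling with density $\propto e^{-\varepsilon\Psi_Z/(2\Delta)}$ is $\varepsilon$-DP and has expected suboptimality at most $2d\Delta/\varepsilon$.

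**Fact 2** ([DMNS06, DR14]). Let a statistic in $\mathbb R^d$ have $\ell_2$-sensitivity $\Delta$. Adding $\mathcal N(0,2\Delta^2\log(2/\delta)\varepsilon^{-2}I)$ gives $(\varepsilon,\delta)$-DP. Adding noise with density $\propto e^{-\varepsilon\|w\|/\Delta}$ gives $\varepsilon$-DP. In both cases the noise has second moment at most $2\Delta^2\tau^2$.

**Fact 3.** A convex $\beta$-smooth function $\psi$ on $\mathbb R^{d_y}$ satisfies

$$
\|\nabla\psi(y)-\nabla\psi(y')\|^2\le\beta\langle\nabla\psi(y)-\nabla\psi(y'),y-y'\rangle,\qquad\|\nabla\psi(y)\|^2\le2\beta(\psi(y)-\inf\psi).
$$

If $\psi\ge0$, the second inequality and smoothness give $\psi(y')\le2\psi(y)+\beta\|y-y'\|^2$.

**Fact 4** (Efron–Stein decomposition; [O14, Chapter 8], applied coordinatewise). A bounded $h:\mathcal Z^m\to\mathbb R^d$ has an orthogonal expansion $h=\sum_{S\subseteq[m]}h_S$ in $L^2(P^m)$, with $h_\emptyset=\mathbb Eh$. Averaging over coordinate $i$ annihilates $h_S$ if $i\in S$ and fixes it otherwise.

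We also use the following standard estimates.

**Lemma A.1.** *Under Assumption 2.1:*

1. *$y_Q$ is $\ell$-Lipschitz, and $x\mapsto f(x,y_Q(x),z)$ is $\bar L$-Lipschitz.*
2. *$\operatorname{diam}\mathcal Y\le2r$, and $\|y_Z(x)-y_{Z'}(x)\|\le2r/m$ for adjacent data sets of size $m$.*
3. *For fixed $x$ and $Z\sim P^m$, we have $|\mathbb E\Phi_Z(x)-\Phi(x)|\le B/\sqrt m$. In particular, $\Phi$ is convex.*

*Proof.* Strong convexity gives $\mu\|y-y'\|\le\|\nabla_yG_Q(x,y)-\nabla_yG_Q(x,y')\|$. This bounds the diameter of $\mathcal Y$, and implies

$$
\|y-y_Q(x)\|\le\|\nabla_yG_Q(x,y)\|/\mu.\tag{3}
$$

For part 1, take $y=y_Q(x')$. For part 2, take $Q=Z'$ and $y=y_Z(x)$.

For part 3, take $Q=Z$ and $y=y_P(x)$. The gradient in (3) is then an average of independent centered vectors of norm at most $\mu r$. Hence $\mathbb E\|y_Z(x)-y_P(x)\|\le r/\sqrt m$. Since $\mathbb EF_Z(x,y_P(x))=\Phi(x)$, the bound follows. Letting $m\to\infty$ exhibits $\Phi$ as a limit of convex functions. ∎

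## Appendix B. Proofs for Section 3.1

### B.1 The Jensen inequality

Let $Z\sim P^m$, and let $z_1',\dots,z_m'$ be fresh independent samples. Write $Z^i$ for $Z$ with $z_i$ replaced by $z_i'$, and $Z^{ij}$ when both $z_i$ and $z_j$ are replaced. For $h:\mathcal Z^m\to\mathcal X$, define

$$
\gamma(h)^2=\frac1m\sum_i\mathbb E\|h(Z)-h(Z^i)\|^2,\qquad V(h)=\mathbb E\Phi_Z(h(Z)).
$$

In the next two lemmas, abbreviate

$$
\gamma=\gamma(h),\quad x=h(Z),\quad x^i=h(Z^i),\quad\hat y=y_Z(x),\quad y^*=y_P(x).
$$

**Lemma B.1 (Lower-level risk at a data-dependent point).**

$$
R:=\mathbb E[G_P(x,\hat y)-G_P(x,y^*)]\le\mu\big(12\kappa\ell^2\gamma^2+6r^2/m\big).
$$

*Proof.* Let $\xi(u,z)=\nabla_yg(u,y_P(u),z)$. For fixed $u$, this has mean zero and norm at most $\mu r$.

*Step 1: mean-square continuity.* Fix $u,u'\in\mathcal X$, and put $a=y_P(u)$ and $a'=y_P(u')$. Optimality gives $\nabla_yG_P(u,a)=0$ and $\|\nabla_yG_P(u,a')\|\le\mu\ell\|u-u'\|$. By Fact 3 and Lemma A.1,

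$$
\mathbb E_z\|\nabla_yg(u,a,z)-\nabla_yg(u,a',z)\|^2\le\kappa\mu\langle-\nabla_yG_P(u,a'),a-a'\rangle\le\kappa\mu^2\ell^2\|u-u'\|^2.
$$

Changing $u$ to $u'$ in $\nabla_yg(u,a',z)$ moves it by at most $\mu\ell\|u-u'\|$. Since $\kappa\ge1$,

$$
\mathbb E_z\|\xi(u,z)-\xi(u',z)\|^2\le4\kappa\mu^2\ell^2\|u-u'\|^2.\tag{4}
$$

*Step 2: a second moment.* Put $\xi_i=\xi(x^i,z_i)$ and $\bar\xi=\frac1m\sum_i\xi_i$. For $j\ne i$, put $\xi_i^j=\xi(h(Z^{ij}),z_i)$.

Both $\xi_i$ and $\xi_i^j$ have mean zero when $z_i$ alone is integrated out, while $\xi_j^i$ does not depend on $z_i$. The same holds with $i$ and $j$ exchanged. Therefore

$$
\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\langle\xi_i-\xi_i^j,\xi_j-\xi_j^i\rangle\le\tfrac12\mathbb E\|\xi_i-\xi_i^j\|^2+\tfrac12\mathbb E\|\xi_j-\xi_j^i\|^2.
$$

The pair $(Z^i,Z^{ij})$ is independent of $z_i$ and has the law of $(Z,Z^j)$. Applying (4) and summing gives

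$$
\mathbb E\|\bar\xi\|^2\le\mu^2\big(r^2/m+4\kappa\ell^2\gamma^2\big).\tag{5}
$$

*Step 3: function values.* Define the nonnegative, convex, $\kappa\mu$-smooth functions

$$
\psi_i(y)=g(x^i,y,z_i)-g(x^i,y_P(x^i),z_i)-\langle\xi_i,y-y_P(x^i)\rangle.
$$

Since $z_i$ is independent of $Z^i$, we have $R=\mathbb E\psi_i(y_{Z^i}(x^i))$. On $\mathcal Y$ we have $\|\nabla\psi_i\|\le2\mu r$. Convexity, Lemma A.1 and Fact 3 now give

$$
\psi_i(y_{Z^i}(x^i))\le\psi_i(y_Z(x^i))+\frac{4\mu r^2}m\le2\psi_i(\hat y)+\kappa\mu\ell^2\|x-x^i\|^2+\frac{4\mu r^2}m.\tag{6}
$$

Smoothness gives $\psi_i(y^*)\le\frac12\kappa\mu\ell^2\|x-x^i\|^2$.

Let $s^2=\frac1m\sum_i\|x-x^i\|^2$, so that $\mathbb Es^2=\gamma^2$. The function $g(x^i,\cdot,z_i)-g(x,\cdot,z_i)$ is $\mu\ell\|x-x^i\|$-Lipschitz. Hence

$$
\begin{aligned}
\frac1m\sum_i[\psi_i(\hat y)-\psi_i(y^*)]
&\le G_Z(x,\hat y)-G_Z(x,y^*)+(\mu\ell s+\|\bar\xi\|)\|\hat y-y^*\|\\
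&\le-\frac\mu2\|\hat y-y^*\|^2+(\mu\ell s+\|\bar\xi\|)\|\hat y-y^*\|\\
&\le\mu\ell^2s^2+\|\bar\xi\|^2/\mu.
\end{aligned}
$$

Average (6) over $i$, take expectations, and use (5). This gives $R\le\mu[(10\kappa+2)\ell^2\gamma^2+6r^2/m]$, which implies the claim. ∎

For $t\in[0,1]$, let $W$ be obtained from $Z$ by independently replacing each entry, with probability $t$, by a fresh sample. Define

$$
(T_th)(Z)=\mathbb E[h(W)\mid Z]\in\mathcal X.
$$

**Lemma B.2 (Cost of one averaging step).**

$$
V(T_th)-V(h)\le t\bar L\gamma+5L_{f,y}\ell\gamma\sqrt{\kappa t\min\{1,\kappa t\}}+7B\sqrt{t/m}.
$$

*Proof.* The pair $(Z,W)$ is exchangeable and $\Phi_Z$ is convex. Thus

$$
V(T_th)\le\mathbb E\Phi_Z(h(W))=\mathbb E\Phi_W(x).
$$

Let $\tilde y=y_W(x)$. Given $Z$, the entries $w_i$ of $W$ are independent, with laws $(1-t)\delta_{z_i}+tP$. Replacing $\tilde y$ by $\hat y$ in $\Phi_W(x)$ therefore yields

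$$
V(T_th)-V(h)\le t\,\mathbb E[F_P(x,\hat y)-F_Z(x,\hat y)]+L_{f,y}\mathbb E\|\tilde y-\hat y\|.\tag{7}
$$

By Lemma A.1, the first expectation satisfies

$$
\mathbb E[F_P(x,\hat y)-F_Z(x,\hat y)]=\frac1m\sum_i\mathbb E[f(x^i,y_{Z^i}(x^i),z_i)-f(x,\hat y,z_i)]\le\bar L\gamma+\frac{2B}m.
$$

We bound the second expectation in two ways. Condition on $Z$, suppress the now fixed argument $x$, and put $\bar G=(1-t)G_Z+tG_P$.

*First bound.* Let $w_i'$ be a conditionally independent copy of $w_i$, and let $W^i$ use it in place of $w_i$. The two differ with probability at most $2t$. Exchanging them and using Lemma A.1,

$$
\mathbb E[\bar G(\tilde y)-G_W(\tilde y)\mid Z]=\frac1m\sum_i\mathbb E[g(y_W,w_i')-g(y_{W^i},w_i')\mid Z]\le\frac{4t\mu r^2}m.
$$

Also $\mathbb E[G_W(\hat y)\mid Z]=\bar G(\hat y)$. Optimality of $\hat y$ and $y^*$ gives

$$
\bar G(\hat y)-\bar G(\tilde y)\le t[G_P(\hat y)-G_P(y^*)].
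$$

Combining these with $\frac\mu2\|\tilde y-\hat y\|^2\le G_W(\hat y)-G_W(\tilde y)$, we obtain

$$
\mathbb E\|\tilde y-\hat y\|^2\le2tR/\mu+8tr^2/m.
$$

*Second bound.* Given $Z$, the vector $\nabla G_W(\hat y)$ has mean $t\nabla G_P(\hat y)$. Its total variance is at most

$$
\frac1{m^2}\sum_i\mathbb E\big[\|\nabla g(\hat y,w_i)-\nabla g(\hat y,z_i)\|^2\mid Z\big]\le\frac{4t\mu^2r^2}m.
$$

By (3) and Fact 3,

$$
\mathbb E\|\tilde y-\hat y\|^2\le2\kappa t^2R/\mu+4tr^2/m.
$$

The two bounds and Lemma B.1 give

$$
\mathbb E\|\tilde y-\hat y\|^2\le24\kappa t\min\{1,\kappa t\}\ell^2\gamma^2+20tr^2/m.
$$

Take square roots, substitute into (7), and use $t/m\le\sqrt{t/m}$. ∎

**Proof of Theorem 3.2.** Let $h(Z)=\mathbb E[X\mid Z]$. Then $\mathbb Eh=\mathbb EX$, the variance of $h$ is at most $\sigma^2$, and $V(h)\le\mathbb E\Phi_Z(X)$.

Fact 4 gives $T_th=\sum_S(1-t)^{|S|}h_S$. Since $2a(1-t)^{2a}\le1/t$ for $a\ge1$,

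$$
\gamma(T_th)^2=\frac2m\sum_{S\neq\emptyset}|S|(1-t)^{2|S|}\mathbb E\|h_S\|^2\le\frac{\sigma^2}{mt}.
$$

Put $t_j=2^{-j}$ and $h_j=T_{t_j}h$. Then $h_0$ is the constant $\mathbb EX$. Also $\|h_j-h\|\le mt_jD$ pointwise, so $V(h_j)\to V(h)$.

For $j\ge1$ we have $h_{j-1}=T_{s_j}h_j$, where $s_j=t_j/(1-t_j)\le2t_j$. Lemma B.2, applied to $h_j$, gives

$$
\sqrt m\,[V(h_{j-1})-V(h_j)]\le2\sqrt{t_j}\,\bar L\sigma+5\sqrt{2\kappa}\,L_{f,y}\ell\sigma\min\{1,\sqrt{2\kappa t_j}\}+7B\sqrt{2t_j}.
$$

We have $\sum_{j\ge1}\sqrt{t_j}=1+\sqrt2$ and $\sum_{j\ge1}\min\{1,\sqrt{2\kappa t_j}\}\le5+\log_2\kappa$. Summing over $j$ therefore yields

$$
V(h_0)\le V(h)+\frac{A\sigma+24B}{\sqrt m}.
$$

Finally, Lemma A.1 gives $\Phi(\mathbb EX)\le V(h_0)+B/\sqrt m$. ∎

### B.2 The reduction to ERM

**Lemma B.3.** *Fix $c\in\mathcal X$ and $\lambda>0$. Let $\Psi_Q=\Phi_Q+\frac\lambda2\|\cdot-c\|^2$, and let $x^*$ minimize $\Psi_P$ on $\mathcal X$. If $Z\sim P^m$ and $\mathbb E[\Psi_Z(X)-\min\Psi_Z]\le\eta$, then*

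$$
\lambda\,\mathbb E\|X-x^*\|^2\le4\eta+\frac{104B}{\sqrt m}+\frac{4A^2}{\lambda m}.
$$

*Proof.* Let $\rho^2=\mathbb E\|X-x^*\|^2=\sigma^2+\|\mathbb EX-x^*\|^2$. Theorem 3.2 and strong convexity of $\Psi_P$ give

$$
\mathbb E\Psi_Z(X)\ge\Psi_P(\mathbb EX)+\frac\lambda2\sigma^2-\frac{A\sigma+25B}{\sqrt m}\ge\Psi_P(x^*)+\frac\lambda2\rho^2-\frac{A\rho+25B}{\sqrt m}.
$$

On the other hand,

$$
\mathbb E\Psi_Z(X)\le\mathbb E\Psi_Z(x^*)+\eta\le\Psi_P(x^*)+B/\sqrt m+\eta.
$$

Combine the two inequalities and use $A\rho/\sqrt m\le\lambda\rho^2/4+A^2/(\lambda m)$. ∎

**Proof of Theorem 3.3.** We have $\sum_jm_j\le n$. Since $n\ge2J$, we also have $m_j\ge\frac n4\max\{2^{-j},1/J\}$. Consequently,

$$
\sum_j\frac1{\lambda_jm_j}\lesssim\frac1{\lambda n},\quad
\sum_j\frac1{\lambda_jm_j^2}\lesssim\frac1{\lambda n^2},\quad
\sum_j\frac1{\sqrt{m_j}}\lesssim\frac{J^{3/2}}{\sqrt n},\quad
\sum_j\frac1{m_j}\lesssim\frac{J^2}n.\tag{8}
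$$

Let $x_0^*$ minimize $\Phi$. For $j\ge1$, let $x_j^*$ minimize $\Phi+\frac{\lambda_j}2\|\cdot-x_{j-1}\|^2$, and put $e_j=\lambda_j\mathbb E\|x_j-x_j^*\|^2$. Optimality and Lipschitz continuity give

$$
\Phi(x_j^*)-\Phi(x_{j-1}^*)\le\frac{\lambda_j}2\|x_{j-1}-x_{j-1}^*\|^2,\qquad
\Phi(x_J)-\Phi(x_J^*)\le\frac{\bar L^2}{2\lambda_J}+\frac{\lambda_J}2\|x_J-x_J^*\|^2.
$$

Summing, with $\lambda_J\ge n\lambda$, gives

$$
\mathbb E\Phi(x_J)-\Phi^*\le4\lambda D^2+\frac{\bar L^2}{2\lambda n}+4\sum_{j=1}^Je_j.\tag{9}
$$

The batch $Z_j$ is independent of the earlier phases. We may therefore apply Lemma B.3 conditionally on them to bound $e_j$. Now (8) and $\bar L\le A$ finish the proof. ∎

### B.3 Pure $\varepsilon$-DP

**Proof of Theorem 3.4.** The sensitivity calculation follows [LL25]. Let $Z,Z'$ be adjacent data sets of size $m$, and consider

$$
[\Phi_Z(x)-\Phi_Z(c)]-[\Phi_{Z'}(x)-\Phi_{Z'}(c)].
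$$

Replacing $y_{Z'}$ by $y_Z$ changes this by at most $4B/m$. After the replacement, the shared samples cancel. Since $\operatorname{diam}\mathcal Y\le2r$, the remaining terms total at most $2(L_{f,x}D+2B)/m$ in absolute value.

The regularizer does not depend on the current batch. Fact 1 therefore shows that (2) is $\varepsilon$-DP, with $\eta_j=2d\Delta_j/\varepsilon$. Apply Theorem 3.3 and (8). ∎

### B.4 Approximate $(\varepsilon,\delta)$-DP

Define $\bar\nabla F_Q=\nabla_xF_Q-\nabla^2_{xy}G_Q[\nabla^2_{yy}G_Q]^{-1}\nabla_yF_Q$. Under Assumptions 2.1 and 2.2, [GW18, Lemmas 2.1 and 2.2] give

$$
\|\nabla\Phi_Q(x)-\bar\nabla F_Q(x,y)\|\le C\|y-y_Q(x)\|.\tag{10}
$$

The first claim below is, up to constants, contained in the proof of [LL25, Lemma 4.1]. We give one argument for both claims.

**Lemma B.4.** *Fix $x$. For adjacent data sets of size $m$, we have $\|\nabla\Phi_Z(x)-\nabla\Phi_{Z'}(x)\|\le2K/m$. For $Z\sim P^m$, we have $\mathbb E\|\nabla\Phi_Z(x)-\nabla\Phi(x)\|^2\le K^2/m$.*

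*Proof.* Let $(Q,Q')$ be $(Z,Z')$ or $(P,Z)$. Evaluate all derivatives at $(x,y)$ with $y=y_Q(x)$. Put $v=[\nabla^2_{yy}G_Q]^{-1}\nabla_yF_Q$, and define

$$
u_1(z)=\nabla_xf-\nabla^2_{xy}g\,v,\qquad u_2(z)=\nabla_yf-\nabla^2_{yy}g\,v,\qquad u_3(z)=\nabla_yg.
$$

Their norms are at most $\bar L$, $(1+\kappa)L_{f,y}$ and $\mu r$. Their means under $Q$ are $\nabla\Phi_Q(x)$, $0$ and $0$. Direct substitution shows

$$
\bar\nabla F_{Q'}(x,y)=\mathbb E_{Q'}u_1-\nabla^2_{xy}G_{Q'}[\nabla^2_{yy}G_{Q'}]^{-1}\mathbb E_{Q'}u_2.
$$

Write $a_i=\|\mathbb E_{Q'}u_i-\mathbb E_Qu_i\|$. By (10) and (3),

$$
\|\nabla\Phi_{Q'}(x)-\nabla\Phi_Q(x)\|\le a_1+\ell a_2+(C/\mu)a_3.
$$

For adjacent data sets, $a_i\le2\sup\|u_i\|/m$. For an i.i.d. sample, $(\mathbb Ea_i^2)^{1/2}\le\sup\|u_i\|/\sqrt m$. Both claims follow. ∎

**Proof of Theorem 3.5.** In the notation of Lemma B.3, let $x_Q$ minimize $\Psi_Q$ on $\mathcal X$. Strong convexity and the two first-order optimality conditions give

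$$
\lambda\|x_Q-x_{Q'}\|\le\|\nabla\Phi_Q(x_Q)-\nabla\Phi_{Q'}(x_Q)\|.\tag{11}
$$

By Lemma B.4, the exact minimizer $\hat x_j$ of $\Psi_j$ has sensitivity at most $2K/(\lambda_jm_j)$. The computed point thus has sensitivity at most $4K/(\lambda_jm_j)$, and Fact 2 gives privacy.

Projection is nonexpansive and $\tau\gtrsim1$, so

$$
e_j\lesssim\lambda_j\mathbb E\|\hat x_j-x_j^*\|^2+\frac{K^2\tau^2}{\lambda_jm_j^2}.
$$

By (11) and Lemma B.4, the first term is at most $K^2/(\lambda_jm_j)$. By Lemma B.3 with $\eta=0$, it is also at most $4A^2/(\lambda_jm_j)+104B/\sqrt{m_j}$.

Substitute either estimate into (9) and use (8). Choose $\lambda D=K/\sqrt n+K\tau/n$ for the first estimate, and $\lambda D=A/\sqrt n+K\tau/n$ for the second. The better choice gives the theorem. ∎

## Appendix C. Proofs for Section 3.3

### C.1 The hard instance

Put $p=k^2$ and $b=\lfloor d/p\rfloor$, and take $\mathcal X=[-1,1]^d/\sqrt{pb}$. Since $pb\ge d/2$, its diameter is at most $3$. The losses will use only the first $pb$ coordinates. At the cost of absolute constants, we may therefore assume $d=pb$.

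Split vectors in $\mathbb R^d$ into $p$ blocks of length $b$. Every block of $x\in\mathcal X$ satisfies $\|x_j\|\le1/k$. Let $y=(w,u)\in\mathbb R^d\times\mathbb R$ and $\mathcal Z=\{\perp\}\cup([p]\times\{\pm1\}^b)$. Define

$$
f(x,y,z)=-u,\qquad g(x,y,\perp)=\tfrac12\|w-x\|^2+\tfrac12u^2,
$$

$$
g(x,y,(j,s))=g(x,y,\perp)+\tfrac k2\big\|w_j-us/\sqrt b\big\|^2.
$$

Let $\phi(j,s)\in\mathbb R^d$ equal $s$ on block $j$ and zero elsewhere, and put $\phi(\perp)=0$.

**Lemma C.1.** *This instance has the parameters listed in Theorem 3.6. If $Q(\perp)\ge1-1/k$, then with $a=\mathbb E_Q\phi$ and $v=\sqrt d\,x$,*

$$
\Phi_Q(x)-\min\Phi_Q\ge\frac{\|a\|_1-\langle a,v\rangle}{4b}.\tag{12}
$$

*Proof.* The Hessian of $g$ in $y$ lies between $I$ and $(1+2k)I$. All the other listed parameters are immediate, except $L_{g,y}$.

For any $Q$, put $q_j=kQ(\{j\}\times\{\pm1\}^b)$ and $M=ka/\sqrt b$. Then $\|M_j\|\le q_j$. The lower-level optimality conditions are

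$$
w_j=\frac{x_j+uM_j}{1+q_j},\qquad\Big(1+\sum_jq_j\Big)u=\sum_j\langle M_j,w_j\rangle.
$$

The first gives $\|w_j\|\le\max\{1/k,|u|\}$. The second then forces $|u|\le1/k$. We may thus take

$$
\mathcal Y=\{(w,u):|u|\le1/k,\ \|w_j\|\le1/k\text{ for all }j\}.
$$

On this set, $\|\nabla_yg\|\le\sqrt5+2\sqrt2<6$.

Solving for $u$ gives $\Phi_Q(x)=-\sum_jc_j\langle M_j,x_j\rangle$, where

$$
c_j^{-1}=(1+q_j)\Big(1+\sum_iq_i-\sum_i\frac{\|M_i\|^2}{1+q_i}\Big).
$$

Thus $\Phi_Q$ is linear, and in particular convex.

If $Q(\perp)\ge1-1/k$, then $\sum_jq_j\le1$. Both factors above then lie in $[1,2]$, so $c_j\ge1/4$. Each coordinate contributes a nonnegative amount to the excess risk. The excess risk is therefore at least $(\|M\|_1-\langle M,v\rangle)/(4\sqrt d)$, which is (12) because $\sqrt{bd}=bk$. ∎

### C.2 A fingerprinting lemma

For $\nu\ge1$, draw the coordinates of $\theta\in(-1,1)^d$ independently with density $\propto(1-t^2)^{\nu-1}$. For any polynomial $\varphi$, integration by parts gives

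$$
\mathbb E[(1-\theta_l^2)\varphi'(\theta_l)]=2\nu\,\mathbb E[\theta_l\varphi(\theta_l)].\tag{13}
$$

Taking $\varphi(t)=t$ and $\varphi(t)=t^3$ yields $\mathbb E\theta_l^2=1/(2\nu+1)$ and $\mathbb E\theta_l^4\le3(\mathbb E\theta_l^2)^2$. Hölder's inequality then gives $\mathbb E|\theta_l|\ge1/(3\sqrt\nu)$.

Fix labels $j_1,\dots,j_n\in[p]\cup\{\perp\}$, of which $N$ differ from $\perp$. Set $z_i=\perp$ if $j_i=\perp$. Otherwise set $z_i=(j_i,s_i)$, where, given $\theta$, all signs are independent and $\mathbb E[s_i\mid\theta]$ is block $j_i$ of $\theta$. Define

$$
\zeta_i=\phi(z_i)-\mathbb E[\phi(z_i)\mid\theta],\qquad v=\sqrt d\,\mathcal A(Z)\in[-1,1]^d,\qquad S=\sum_i\mathbb E\langle v,\zeta_i\rangle.
$$

**Lemma C.2.** *If $\mathcal A$ is $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/\sqrt d$, then*

$$
2\nu\,\mathbb E\langle\theta,v\rangle=S\le\min\big\{d\sqrt{N/p},\ 4\varepsilon N\sqrt b\big\}.
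$$

*Proof.* Differentiating the likelihood gives

$$
(1-\theta_l^2)\,\partial_{\theta_l}\mathbb E[v_l\mid\theta]=\mathbb E\Big[v_l\sum_i\zeta_{il}\Bigm|\theta\Big].
$$

The equality now follows from (13).

If label $j$ occurs $N_j$ times, then

$$
S\le\mathbb E\Big\|\sum_i\zeta_i\Big\|_1\le b\sum_j\sqrt{N_j}\le d\sqrt{N/p}.
$$

For the other bound, fix $i$ with $j_i\ne\perp$. Let $v'$ be the rescaled output when $z_i$ is replaced by $\perp$. Condition on $\theta$ and $Z$, and apply DP to the positive and negative parts of $\langle\cdot,\zeta_i\rangle$. After averaging,

$$
\mathbb E\langle v,\zeta_i\rangle\le\mathbb E\langle v',\zeta_i\rangle+(e^\varepsilon-1)\mathbb E|\langle v',\zeta_i\rangle|+2\delta\,\mathbb E\|\zeta_i\|_1.
$$

Given $\theta$, the vector $\zeta_i$ is independent of $v'$. It is supported on $b$ independent centered coordinates, each of variance at most $1$. The right side is therefore at most $0+2\varepsilon\sqrt b+2\delta b\le4\varepsilon\sqrt b$. Summing over $i$ finishes the proof. ∎

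### C.3 Proof of Theorem 3.6

Each part bounds the average risk over a random instance, so some fixed instance attains the bound.

**Part 1.** Let $P_\theta$ output $\perp$ with probability $1-1/k$. Otherwise it chooses a uniform block and draws signs as in Section C.2. Then $a=\theta/(kp)$ and $\mathbb EN=n/k$.

Average Lemma C.2 over the labels. By concavity,

$$
2\nu\,\mathbb E\langle\theta,v\rangle\le dH,\qquad H=\min\Big\{\sqrt{\frac n{k^3}},\ \frac{4\varepsilon n}{k^2\sqrt d}\Big\}.
$$

Choose $\sqrt\nu=\max\{1,3H\}$. Then $\mathbb E\langle\theta,v\rangle\le d/(6\sqrt\nu)$, while $\mathbb E\|\theta\|_1\ge d/(3\sqrt\nu)$. By (12), the average excess risk is at least

$$
\frac1{4kd}\cdot\frac d{6\sqrt\nu}\gtrsim\min\Big\{\frac1k,\frac1{kH}\Big\}\gtrsim\min\Big\{\frac1k,\ \sqrt{\frac kn}+\frac{k\sqrt d}{\varepsilon n}\Big\}.
$$

**Part 2.** Take $\nu=1$. Use each block label exactly $N_0=\lfloor\sqrt b/(24\varepsilon)\rfloor\ge1$ times, and fill the remaining entries with $\perp$. The assumption on $n$ ensures $pN_0\le n/k$, so (12) applies to $Z$.

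Lemma C.2 gives $S\le d/6$. Since $na=N_0\theta+\sum_i\zeta_i$, Jensen's inequality and Lemma C.2 give

$$
\mathbb E\|na\|_1\ge N_0\mathbb E\|\theta\|_1=\frac{N_0d}2,\qquad
\mathbb E\langle na,v\rangle=\Big(1+\frac{N_0}2\Big)S\le\frac{N_0d}4.
$$

By (12), the average excess empirical risk is at least

$$
\frac{N_0d}{16bn}\ge\frac{k\sqrt d}{768\,\varepsilon n}.
$$

**Part 3.** Here $p=1$ and $b=d$. Draw $\theta$ uniformly from $\{\pm1\}^d$. Let $P_\theta$ output $(1,\theta)$ with probability $\rho=\min\{1,d/(8\varepsilon n)\}$, and $\perp$ otherwise.

If $Z$ has $N$ entries other than $\perp$, group privacy gives $\mathrm{KL}(\mathcal A(Z)\,\|\,\mathcal A(\perp^n))\le\varepsilon N$. Hence the mutual information satisfies $I(\theta;v)\le\varepsilon n\rho\le d/8$.

For each fixed $v\in[-1,1]^d$, we have $\mathbb E_\theta e^{\langle\theta,v\rangle/2}\le e^{d/8}$. The Donsker–Varadhan inequality therefore gives

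$$
\tfrac12\mathbb E\langle\theta,v\rangle\le I(\theta;v)+d/8\le d/4.
$$

Applying (12) with $a=\rho\theta$ shows that the average excess risk is at least $\rho/8$. ∎
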